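\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\begin{center}{\Large\bf
The proportion of proper non-IRUP classes of the one-dimensional Cutting Stock Problem}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
We study the pattern-equivalence classes of the one-dimensional cutting stock problem (1CSP) with demand $n$, which Kartak, Ripatti, Scheithauer and Kurz enumerated for $n\le 9$. As $n\to\infty$, half of the classes need two rolls and half need three. The proportion that needs exactly $k$ rolls is $(1/4+o(1))^n$ for $k=4$ and $(k/2^{k+1}+o(1))^n$ for every fixed $k\ge 8$. For $k=5,6,7$ we determine the base up to a factor $8/k$. The proportion of proper non-IRUP classes lies between $\Omega(2^{-10n})$ and $(1/4+o(1))^n$. So the proper integer round-up property holds for almost all classes, but a complete list of the exceptions has $2^{n^2-2n\log_2n+O(n)}$ entries. The results on the number of rolls also describe the Nakamura number of weighted simple games.

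\section{Introduction}

An integer minimization problem has the integer round-up property (IRUP) of Baum and Trotter \cite{BT} if its optimum is the rounded-up value of its LP relaxation. Marcotte \cite{Mar} showed that this can fail for the pattern formulation \cite{GG} of the one-dimensional cutting stock problem (1CSP). It can also fail for the stronger \textit{proper relaxation} of \cite{NST}. The gap of both relaxations was recently shown to be unbounded \cite{OAI}, see \cite{Rip} for a quantitative version.

Kartak, Ripatti, Scheithauer and Kurz \cite{KRSK} grouped the instances with demand $n$ into finitely many classes according to their proper patterns. They found no proper non-IRUP class for $n\le9$ and exactly $365$ for $n=10$. Their search uses the fact that such a class needs at least four rolls. Of the $2\,700\,791$ classes with $n=8$, they report that $1\,363\,847$ need two rolls, $1\,277\,944$ need three, and $56\,895$ need four.

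Here we ask how these numbers continue, and hence how far such a classification can be carried. We prove that the condition of needing four or more rolls leaves a proportion $(1/4+o(1))^n$ of all classes. No valid pruning rule can leave less than $\Omega(2^{-10n})$, since that many classes are proper non-IRUP. We also find the exponential rate for every fixed number $k\ge8$ of rolls.

The closest earlier work concerns the total number of threshold functions of $n$ variables. Zuev \cite{Zu}, using a theorem of Odlyzko \cite{Od}, showed that it is $2^{n^2(1+o(1))}$. Kahn, Koml\'os and Szemer\'edi \cite{KKS} determined it up to a factor $2^{O(n)}$, which is as large as the effects we want to measure. Irmatov \cite{Ir} has announced an asymptotic formula. We do not use it, but it would also give the order of the total number of classes in Corollary~\ref{cor_total}. We know of no earlier asymptotic result on the distribution of the optimum or of the gap over the classes.

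Section~\ref{sec_notation} fixes the notation and Section~\ref{sec_arr} translates the problem to hyperplane arrangements. Lower bounds are proved in Section~\ref{sec_lower}. The upper bounds have a combinatorial part, Section~\ref{sec_tight}, and a probabilistic part, Section~\ref{sec_typical}. The theorems are assembled in Section~\ref{sec_results}, and Section~\ref{sec_conclusion} lists what remains open.

\section{Basic notation}\label{sec_notation}

As in \cite{KRSK}, every piece has demand one. An instance $E=(n,L,l)$ consists of a roll length $L$ and piece lengths $0<l_1\le\dots\le l_n\le L$. A \textit{pattern} is a vector $a\in\B^n$, where $\B=\{0,1\}$. We identify patterns with sets of pieces and write $l(S)$ for the total length of a set $S$. A pattern is \textit{feasible} if $l^\top a\le L$ and \textit{tight} if $l^\top a=L$. The set of feasible patterns is $P^p(E)$. Consider
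$$
 \sum_{a\in P^p(E)}x_a\to\min\quad\text{subject to}\quad\sum_{a\in P^p(E)}x_a\,a=\one,\quad x\ge0 .
$$
Its value is $z_D(E)$ over the integers and $z_C^p(E)$ over the reals. The \textit{proper gap} is $\Delta_p(E)=z_D(E)-z_C^p(E)$, and $E$ is \textit{proper non-IRUP} if $\Delta_p(E)\ge1$. By \cite{KRSK},
\begin{equation}\label{eq_three}
 z_D(E)\le3\quad\Longrightarrow\quad\Delta_p(E)<1 .
\end{equation}

Instances with the same set $P^p(E)$ form a \textit{class}, and $\PP_n^p$ is the set of classes with demand $n$. We put $N_n=|\PP_n^p|$. The numbers of classes with $z_D=k$ and with $z_D\ge k$ are $N_n(k)$ and $N_n(\ge k)$. We abbreviate
$$
 U_n=\frac{2^{n^2}}{n!}\qquad\text{and}\qquad\gamma_k=\frac{\max\{k,8\}}{2^{k+1}} .
$$
Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. A \textit{sign vector} or \textit{sign matrix} has entries $\pm1$, and random ones are uniformly distributed. By $\Vert\cdot\Vert$ we denote the Euclidean norm and its operator norm.

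We use the following known results. A \textit{chamber} of a hyperplane arrangement is a component of its complement.
\begin{itemize}
\item[(F1)] (Schl\"afli) An arrangement of $N\ge1$ linear hyperplanes in $\R^{d+1}$ has at most $2\sum_{i\le d}\binom{N-1}{i}$ chambers.
\item[(F2)] \cite{FST} If the normals of such an arrangement span $\R^{d+1}$, and $f_j$ is the number of $j$-dimensional faces that it induces on the unit sphere, then $f_j\le\binom dj f_d$.
\item[(F3)] \cite{Be} For every $e\ge2$ there is $b_e>0$ with the following property. Any $N$ points in real $e$-space, fewer than $b_eN$ of which lie in any one hyperplane, span $\Omega(N^e)$ hyperplanes.
\item[(F4)] \cite{KKS} There is an integer $C\ge1$ such that, with probability $1-o(1)$, $n-C$ independent random sign vectors in $\R^n$ are linearly independent and their span contains no sign vector apart from them and their negatives.
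\item[(F5)] \cite{Er} Let at least $q$ coordinates of $v$ have absolute value at least $x>0$, and let $\xi$ be a random sign vector. Then $\xi^\top v$ lies in a given open interval of length $2x$ with probability at most $\binom{q}{\lfloor q/2\rfloor}2^{-q}\le q^{-1/2}$.
\item[(F6)] (Berry--Esseen, see \cite{Sh}) If $\Vert v\Vert=1$, then $\Pr(|\xi^\top v-y|\le x)\le x+2\Vert v\Vert_\infty$ for all $y\in\R$ and $x\ge0$.
\item[(F7)] (see \cite{Ve}) For every $\eta>0$ there is $K\ge1$ such that a random $s\times n$ sign matrix $A$ with $s\le n$ satisfies $\Pr(\Vert A\Vert>K\sqrt n)\le\eta^n$.
\end{itemize}

\section{Relation of 1CSP instances to hyperplane arrangements}\label{sec_arr}

A \textit{threshold family} is a set $\{a\in\B^n: l^\top a\le L\}$ with $0<l_1\le\dots\le l_n$ and arbitrary $L\in\R$. Let $M_n$ be their number. If $l_n>L$, then no member uses piece $n$, so
\begin{equation}\label{eq_M}
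 M_n=N_n+M_{n-1}.
\end{equation}

Let $\mathcal A_n$ be the arrangement of the $2^n$ \textit{pattern hyperplanes} $\xi^\top w=t$, $\xi\in\{\pm1\}^n$, in the space of all $(w,t)\in\R^{n+1}$. Adding the $n^2$ \textit{mirrors} $w_i=0$ and $w_i=\pm w_j$ gives an arrangement $\mathcal A_n^+$. With a point whose coordinates $w_i$ are non-zero we associate the (unsorted) lengths
\begin{equation}\label{eq_dict}
 l_i=|w_i|,\qquad L=\tfrac12\left(t+\Vert w\Vert_1\right).
\end{equation}
The pattern $\{i:\xi_iw_i>0\}$ then has length $L+\frac12(\xi^\top w-t)$.

\begin{lemma}\label{lemma_dict}
The number $2^nn!\,M_n$ is at least the number of chambers of $\mathcal A_n$ and at most the number of chambers of $\mathcal A_n^+$.
\end{lemma}
\begin{proof}
In each chamber of $\mathcal A_n$ choose a point with all $w_i\ne0$. The chamber is determined by the signs of the $w_i$, the permutation that sorts the lengths (\ref{eq_dict}), and the resulting threshold family.

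Conversely, by slightly increasing $L$ and perturbing $l$, every threshold family can be represented with $0<l_1<\dots<l_n$ and without tight patterns. So different families give different chambers of $\mathcal A_n^+$ in the cone $0<w_1<\dots<w_n$. Their images under the signed permutations of $w$ are all different.
\end{proof}

The next lemma is a form of the usual counting of chambers by their lowest points. A set of affine hyperplanes is \textit{independent} if its normals are linearly independent.

\begin{lemma}\label{lemma_inj}
For every finite arrangement of affine hyperplanes in $\R^n$ there is an injective map from the chambers to the independent sets with the following property. The hyperplanes assigned to a chamber have a common point in the closure of that chamber.
\end{lemma}
\begin{proof}
For an independent set $I$ let $y(I)$ be the point of $\bigcap I$ nearest to the origin. Translate the hyperplanes by small generic amounts. Then every chamber persists, hyperplanes with a common point are independent, and $y(I)$ lies on no hyperplane outside $I$. By the last property, applied to the subsets of $I$, the expansion of $y(I)$ in the normals of $I$ has no zero coefficient.

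Given a chamber, let $y$ be the point of its closure nearest to the origin, and assign to it the set $I$ of hyperplanes through $y$. By optimality, $y$ is a non-negative combination of their inner normals. Hence $y=y(I)$, and the signs of the coefficients tell on which side of each member of $I$ the chamber lies. For every other hyperplane the side is that of $y$. So the map is injective.

Now let the translations tend to zero along a sequence on which the map is constant. The points $y(I)$ converge to points with the required property.
\end{proof}

We remark that the complements of the feasible patterns of an instance with $z_D\ge2$ are the winning coalitions of a weighted simple game without veto players, and every such game arises in this way. Its Nakamura number, the least number of winning coalitions with empty intersection, equals $z_D$; see \cite{FK}. So for $k\ge2$ the number $N_n(k)$ also counts the weighted simple games on $n$ voters with Nakamura number $k$, up to isomorphism.

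\section{Lower bounds for the number of classes}\label{sec_lower}

Following Zuev \cite{Zu}, we obtain chambers from subspaces spanned by random vectors. Fact (F4) controls all but a bounded number of dimensions. We recover the remaining ones from Beck's theorem (F3).

\begin{lemma}\label{lemma_chambers}
Let $T$ be a fixed finite set that spans $\R^\rho$, $\rho\ge1$, and lies in an affine hyperplane missing the origin. Put $\Gamma=T\times\{\pm1\}^n$, $N=|\Gamma|$ and $d=n+\rho-1$. The linear hyperplanes with normals in $\Gamma$ form $\Theta(N^d/d!)$ chambers.
\end{lemma}
\begin{proof}
The upper bound is (F1). Put $s=n-C-1$ and $e=d-s=C+\rho$. Choose $\omega_1,\dots,\omega_{s+1}\in\Gamma$ independently and uniformly. Suppose that their sign parts have the properties in (F4). Then every element of $\Gamma$ in their span equals some $\pm\omega_i$, and the assumption on $T$ excludes the minus sign.

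Let $X$ be the span of $\omega_1,\dots,\omega_s$. By Markov's inequality the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(i)] We have $\dim X=s$ and $X\cap\Gamma=\{\omega_1,\dots,\omega_s\}$. At least $N/2$ elements of $\Gamma$ give pairwise different points in the $e$-dimensional projective space of $\R^{d+1}/X$.
\end{itemize}
Fix $q$ with $2q^{-1/2}<b_e$. With probability $1-o(1)$ we also have:
\begin{itemize}
\item[(ii)] For every non-zero $(u,v)\in\R^\rho\times\R^n$ orthogonal to $X$, the vector $v$ has more than $q$ non-zero coordinates.
\end{itemize}
Indeed, consider the matrix with rows $\omega_1,\dots,\omega_s$. Its first $\rho$ columns are independent as soon as every element of $T$ occurs. A subspace of dimension $j$ contains at most $2^j$ sign vectors. So the probability that these columns together with some $q$ others are dependent is at most $o(1)+n^q\,q\,2^{\rho+q-s}=o(1)$.

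By (i), each $X$ with both properties comes from exactly $s!$ sequences. Hence there are $(1-o(1))N^s/s!$ such subspaces. Fix one of them. By (ii) and (F5), a linear hyperplane containing $X$ contains at most $q^{-1/2}N<b_eN/2$ elements of $\Gamma$. By (F3), the points from (i) span $\Omega(N^e)$ hyperplanes. Their normals are vertices of the arrangement induced on the unit sphere of $X^\perp$. By (F2) with $j=0$, this $e$-dimensional sphere contains $\Omega(N^e)$ faces of dimension $e$.

Each of these faces spans $X^\perp$, so different subspaces give different faces. Thus the whole arrangement has $f_e=\Omega(N^d/s!)$, and (F2) yields $f_d\ge f_e/\binom de=\Omega(N^d/d!)$.
\end{proof}

\begin{cor}\label{cor_total}
We have $N_n=\Theta\bigl(2^{n^2-n}/(n!)^2\bigr)$ and $N_n(\ge3)=\bigl(\frac12+O(n^24^{-n})\bigr)N_n$.
\end{cor}
\begin{proof}
By Lemma~\ref{lemma_chambers} with $T=\{1\}$, the arrangement $\mathcal A_n$ has $\Omega(U_n)$ chambers. By (F1), $\mathcal A_n^+$ has $O(U_n)$ chambers. So $M_n=\Theta(U_n/(2^nn!))$ and $M_{n-1}=\Theta(n^24^{-n}M_n)$. The first claim follows from (\ref{eq_M}).

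The map $P\mapsto P^*=\{a:\one-a\notin P\}$ is an involution on threshold families. The families $P$ and $P^*$ can be represented with the same vector $l$, so one contains the other. If $P=P^*$, then $P$ is determined by its members with $a_n=0$, which leaves at most $M_{n-1}$ possibilities. Exactly half of the other families satisfy $P\not\subseteq P^*$, that is, contain two complementary patterns. For a class this means $z_D\le2$. Now use (\ref{eq_M}) again.
\end{proof}

A single small instance generates many large classes.

\begin{lemma}\label{lemma_extend}
Let $E_0=(m,L_0,l^0)$ be a fixed instance whose set $T$ of tight patterns is non-empty and has rank $\rho$. Then
$$
 \Omega\Bigl(\bigl(|T|\,2^{\rho-2m-1}\bigr)^nN_n\Bigr)
$$
classes with demand $n$ satisfy $z_D\ge z_D(E_0)$. If some piece of $E_0$ lies in no tight pattern, then this many classes have the same values of $z_D$ and $z_C^p$ as $E_0$.
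\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma_chambers} to $T$, inside its span, with $n-m$ sign coordinates. Thus $N=|T|2^{n-m}$ and $d=n-m+\rho-1$. Discard every chamber in which, for some $a\in T$, we have $u^\top a+v^\top\xi>0$ for all $\xi$. Such a chamber is determined by $a$ and a chamber of the arrangement for $T\setminus\{a\}$. By (F1) only $o(N^d/d!)$ chambers are discarded.

In each remaining chamber choose $(u,v)$ with all $v_j\neq0$. For a small $\tau>0$ take $m$ old pieces of lengths $l_i^0+\tau u_i$ and $n-m$ new pieces of lengths $2\tau|v_j|$. Let the roll length be $L=L_0+\tau\Vert v\Vert_1$. If $a\in\B^m\setminus T$, then a pattern $(a,b)$ is feasible exactly if $a$ is feasible for $E_0$. If $a\in T$, then $(a,b)$ has length
$$
 L+\tau(u^\top a+v^\top\xi),\qquad\text{where }\xi_j=\operatorname{sign}(v_j)(2b_j-1).
$$
The choice $b=\mathbf 0$ minimizes this length, so $(a,\mathbf 0)$ is feasible. Hence we have an instance whose old pieces have the same feasible patterns as in $E_0$. Its values $z_D$ and $z_C^p$ are at least those of $E_0$. If piece $i$ lies in no tight pattern of $E_0$, then all new pieces can be added to every feasible pattern containing $i$. In that case both values are unchanged.

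The chamber can be recovered from the class, the sorting permutation and the signs of $v$. So we get $\Omega\bigl(N^d/(d!\,2^nn!)\bigr)$ classes. Since $d\le n$ and $N^d=\Theta\bigl(|T|^n2^{n^2-(2m+1-\rho)n}\bigr)$, Corollary~\ref{cor_total} gives the claim.
\end{proof}

\section{Bounds for the number of tight patterns}\label{sec_tight}

Lemma~\ref{lemma_extend} rewards instances with many tight patterns, so we bound their number in terms of $z_D$. The corresponding question for all feasible patterns is answered by the covering theorem of Brace and Daykin \cite{BD}.

\begin{lemma}\label{lemma_tight}
Let an instance have $m$ pieces, roll length $h$ and $z_D=r\ge4$.
\begin{itemize}
\item[(a)] If $m\ge r+2$, then it has at most $\gamma_r2^m$ tight patterns.
\item[(b)] If $m\le r+1$, then it has at most $m$ tight patterns. In the case of equality, either all pieces have length $h$, or three have length $h/2$ and the others have length $h$.
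\end{itemize}
\end{lemma}
\begin{proof}
In (b), no triple is feasible and no two feasible pairs are disjoint. So the tight pairs, if there are any, form a star or a triangle. They avoid the tight single pieces. This gives the bound and the cases of equality.

For (a), let $t$ be minimal such that the $t$ longest pieces need $r$ rolls. Call these pieces the \textit{core}. Set aside a shortest core piece, of length $x$, and cut the others from $r-1$ rolls with contents $G_1,\dots,G_{r-1}$. Since the core needs $r$ rolls, $l(G_j)>h-x$ for all $j$.

Put two subsets of the core into the same \textit{group} if their traces on every $G_j$ are equal or complementary. There are $g=2^{t-r}$ groups. Within a group, call the shorter trace on $G_j$ \textit{light} and the other one \textit{heavy}, breaking ties arbitrarily. Let $\lambda_j$ be the length of the light trace, so that $\lambda_j=0$ or $\lambda_j\ge x$. Let $\nu$ be the number of positive $\lambda_j$.

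Call $i$ \textit{active} if some feasible member of the group has the heavy trace on $G_i$. The pieces of that member outside $G_i$ have total length less than $x+\lambda_i$. This has two consequences. First, if $\lambda_i=0$, then the member is $G_i$ itself and $\nu=0$. Second, $\sum_{j\ne i}\lambda_j<x+\lambda_i$. Adding this inequality for two active indices shows that all other $\lambda_j$ vanish.

So if $\nu=0$, the feasible members are the empty set, the piece set aside, and the sets $G_j$. If $\nu=1$, at most one index is active, and if $\nu\ge2$, at most two are. Of two members that differ only in the piece set aside, at most one is tight. We obtain these upper bounds for a group:
\begin{center}
\begin{tabular}{l|ccc}
 & $\nu=0$ & $\nu=1$ & $\nu\ge2$\\\hline
feasible members & $r+1$ & $4$ & $8$\\
tight members & $r$ & $2$ & $4$
\end{tabular}
\end{center}
One group has $\nu=0$, and $\sum_j(2^{|G_j|-1}-1)\ge t-r$ groups have $\nu=1$.

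If $t=m$, then $t-r\ge2$. The number of tight patterns is at most $4g+r-8\le\frac12\max\{r,8\}\,g=\gamma_r2^m$.

If $r<t<m$, then at most $8g+r-11\le\max\{r,8\}\,g$ subsets of the core are feasible. Each extends to at most $2^{m-t-1}$ tight patterns by pieces outside the core, and the claim follows.

Finally let $t=r$. The feasible subsets of the core are the empty set and the $r$ single pieces. If $m\ge r+3$, then (F5) with $q=3$ bounds the number of tight patterns by $\frac38(r+1)2^{m-r}\le r2^{m-r-1}$.

If $m=r+2$, then each core piece has at most two tight extensions. This gives the bound $2r\le\gamma_r2^m$ unless the empty set has a tight extension. Since $z_D=r$, each of the two pieces outside the core fits together with some core piece, and so has length at most $h/2$. In the remaining case both therefore have length $h/2$. At most one core piece has length at most $h/2$, so there are at most $1+2+(r-1)\le2r$ tight patterns.
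\end{proof}

Next we consider a few pieces together with one unit of arbitrarily divisible material. A family of subsets of a set $B$ is \textit{flat} if some non-zero affine function on $\R^B$ vanishes on all its incidence vectors.

\begin{lemma}\label{lemma_model}
Let $k\ge4$, let $B$ be finite, and let $0\le l_i\le L$ for $i\in B$. Call a partition of $B$ into $k-1$ possibly empty parts \emph{loose} if every part with at least two elements has length less than $L$ and the total free length $(k-1)L-l(B)$ exceeds $1$. Suppose that no partition is loose. Put
$$
 \mathcal C=\{S\subseteq B: L-l(S)=\tfrac12\},\qquad\mathcal I=\{S\subseteq B:0<L-l(S)<1\}
$$
and $\beta=|\mathcal C|\,2^{-|B|}$. If $\beta>\gamma_k$, then $\beta\le2\gamma_k$ and $\mathcal I$ is flat.
\end{lemma}
\begin{proof}
We may delete the elements of length zero. This does not change $\beta$, and flatness after the deletion implies flatness before it. It creates no loose partition, because such a partition has a part shorter than $L$, which could take the deleted elements.

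Put $h=L-\frac12$. Since $\mathcal C\ne\emptyset$, we have $h\ge0$. Let $B'$ consist of the elements of length at most $h$, and put $z=|B\setminus B'|$. Let $r$ be the number of rolls of length $h$ needed for $B'$. All members of $\mathcal C$ lie in $B'$. Moreover
$$
 z+\max\{r,3\}\ge k .
$$
Otherwise the $z$ single elements, the $r$ rolls and suitably many empty parts would form a partition with at least three parts of length at most $h$, and this partition would be loose.

Let $r\le3$. Then $z\ge k-3$, while $\beta>2^{2-k}$. If $B'\neq\emptyset$, then $\beta\le2^{-z-1}$, which is impossible. So $B'=\emptyset$, $\mathcal C=\{\emptyset\}$, $L=\frac12$, $z=k-3$ and $\beta=2^{3-k}\le2\gamma_k$. The partition into single elements and two empty parts is not loose, so all elements have length $L$. Hence $\mathcal I=\{\emptyset\}$, which is flat because $B\ne\emptyset$.

Let $r\ge4$. If $|B'|\ge r+2$, then Lemma~\ref{lemma_tight}(a) gives $\beta\le2^{-z}\gamma_r\le\gamma_{z+r}\le\gamma_k$. So part (b) applies, and $|\mathcal C|\le|B'|$. With $m=|B|\ge k$ we get $\beta\le m2^{-m}\le2\gamma_k$. Since $\beta>\gamma_k$, we also get $m\le k+1$.

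If $m=k$, then every pair has length at least $L$. Otherwise that pair and the other elements as single parts would form a loose partition, since at least two of the single elements lie in $B'$. For a pair from $B'$ this gives $2h\ge L$, that is, $L\ge1$. So $\mathcal I$ consists of one-element sets and is flat.

If $m=k+1$, then $|\mathcal C|>\max\{k,8\}$. Hence $B'=B$, $m\ge9$, and equality holds in Lemma~\ref{lemma_tight}(b). Let $y\in\{h,h/2\}$ be the shortest length. If $h+y<L$, we get a loose partition by forming two pairs (for $y=h$) or the triple of short elements (for $y=h/2$) and leaving the other elements single. So $y\ge\frac12$. As $h$ and all lengths are multiples of $y$, we get $\mathcal I=\mathcal C$, which is flat.
\end{proof}

\begin{defi}\label{def_split}
An \emph{$(m_0,\varepsilon)$-split} of an instance is a set $B$ of at most $m_0$ pieces such that the other pieces have total length $1$ and each of them is shorter than $\varepsilon$. A set $S\subseteq B$ is \emph{central} if $|L-l(S)-\frac12|<\varepsilon$, and \emph{$\theta$-inner} if $\theta<L-l(S)<1-\theta$. Let $\beta$ be the proportion of central sets among the subsets of $B$. The split is \emph{$(\gamma,\theta)$-rich} if $\beta>2\gamma$, or if $\beta>\gamma$ and the family of $\theta$-inner sets is not flat.
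\end{defi}

\begin{lemma}\label{lemma_robust}
For all $k\ge4$, $m_0$ and $\theta>0$ there is $\varepsilon>0$ such that no instance with $z_D\ge k$ has a $(\gamma_k,\theta)$-rich $(m_0,\varepsilon)$-split.
\end{lemma}
\begin{proof}
Let $B$ be an $(m_0,\varepsilon)$-split of an instance with $z_D\ge k$. Then $(k-1)L-l(B)\le1+k\varepsilon$, or every partition of $B$ into $k-1$ parts has a part with at least two elements and length at least $L$. Otherwise we could cut $B$ from $k-1$ rolls and add the other pieces greedily.

Suppose that rich splits exist for a sequence $\varepsilon\to0$. Pass to a subsequence on which the set $B$, the central sets, the $\theta$-inner sets, the valid alternative above and its offending parts are always the same. Write down the inequalities expressing these properties, together with $0\le l_i\le L$, and make the strict ones non-strict. They define a polyhedron in the variables $(l_i)_{i\in B}$, $L$ and $\varepsilon$.

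The projection of a polyhedron is closed, so this one contains a point with $\varepsilon=0$. That point has no loose partition. Its family $\mathcal C$ contains our central sets, and its family $\mathcal I$ contains our $\theta$-inner sets. This contradicts Lemma~\ref{lemma_model}.
\end{proof}

\section{The structure of typical classes}\label{sec_typical}

We now show that very few classes lack a rich split. The first step is a variant of the no-gaps delocalization of Rudelson and Vershynin \cite{RV2}. By removing a bounded number of coordinates we make the failure probability smaller than any prescribed exponential. The proof combines the net argument of \cite{RV1} with the critical index of Servedio \cite{Se}. Subscripts $B$ and $F$ denote restrictions to sets of coordinates or columns.

\begin{lemma}\label{lemma_random}
For every $\eta\in(0,1)$ there are $K$ and $m_0$, and then for every $\delta\in(0,\frac18)$ there is $c>0$, such that the following holds. Let $d\ge0$ be fixed, let $n$ be large, and let $A$ be a random $(n-d)\times n$ sign matrix. With probability at least $1-\eta^n$:
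\begin{itemize}
\item[(a)] $\Vert A\Vert\le K\sqrt n$.
\item[(b)] For every $w$ without zero coordinates and with $Aw\in\R\one$, there is a set $B$ of at most $m_0$ coordinates, with complement $F$, such that at most $\delta n$ indices $i\in F$ satisfy $|w_i|<c\Vert w_F\Vert/\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\eta$ is arbitrary, a failure probability $n^{O(1)}\eta^n$ suffices. Take $K$ from (F7). All events below are intersected with (a).

\textit{A net estimate.} Fix a set $B$ of bounded size, and let $V$ be spanned by $\one$ and the columns of $A_B$. Fix $\alpha,\rho\in(0,1)$ and $\Lambda\ge1$. Let $\mathcal S$ be the set of unit vectors $v\in\R^F$ that lie within distance $\rho$ of a vector with at most $\alpha n$ non-zero coordinates and satisfy
\begin{equation}\label{eq_ball}
 \Pr(|\xi^\top v-y|\le x)\le\Lambda x\qquad\text{for all }y\in\R,\ x\ge\rho .
\end{equation}
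We claim that
\begin{equation}\label{eq_net}
 \Pr(A_Fv\in V\text{ for some }v\in\mathcal S)=O\bigl((200K\Lambda\rho^{1-\alpha})^n\bigr).
\end{equation}
By the volume bound, $\mathcal S$ is covered by $2^n(3/\rho)^{\alpha n}$ balls of radius $2\rho$. So it contains a $4\rho$-net of at most this size. Condition on $A_B$. The ball of radius $K\sqrt n$ in $V$ has a $K\rho\sqrt n$-net of size $O(1)$. The event in (\ref{eq_net}) implies $\Vert A_Fv'-y\Vert\le R\sqrt n$ for some points $v'$ and $y$ of these nets, where $R=5K\rho$. The coordinates $Z_i$ of $A_Fv'-y$ are independent, and (\ref{eq_ball}) gives
$$
 \mathbb E\,e^{-Z_i^2/R^2}=\int_0^\infty2xe^{-x^2}\Pr(|Z_i|\le xR)\,dx\le2\Lambda R .
$$
By Markov's inequality each pair $(v',y)$ contributes at most $e^n(2\Lambda R)^{n-d}$. Since $60e<200$, this proves (\ref{eq_net}).

\textit{Choice of $B$.} Choose $\kappa\in(0,1)$ with $600K\sqrt\kappa\le\eta$ and an integer $q$ with $2q^{-1/4}\le\eta$. Then choose $m_0>q$ with $2K(1-\kappa^2)^{(m_0-q)/2}<\kappa$.

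Let $w$ be as in (b), with $Aw=t\one$. Number the coordinates so that $|w_1|\ge|w_2|\ge\cdots$, and put $\sigma_m=\Vert(w_{m+1},\dots,w_n)\Vert>0$. Suppose that $|w_{m+1}|>\kappa\sigma_m$ for all $m\le m_0$. Then $\sigma_{m+1}^2\le(1-\kappa^2)\sigma_m^2$ for these $m$, and $\sigma_q<|w_q|/\kappa$. Hence $2K\sigma_{m_0}<|w_q|$.

Let $B$ consist of the first $m_0$ coordinates. By (a), at most $n/4$ rows $\xi$ have $|\xi_F^\top w_F|>2K\sigma_{m_0}$. So at least $n/2$ rows satisfy $|\xi_B^\top w_B-t|<|w_q|$. By (F5), their parts $\xi_B$ lie in a subset of $\{\pm1\}^B$ of density at most $q^{-1/2}$. A union bound over $B$, this subset and the rows gives probability at most $n^{O(1)}2^nq^{-n/4}\le n^{O(1)}\eta^n$.

Outside this event, every $w$ as in (b) has a set $B$ of at most $m_0$ coordinates such that $v=w_F/\Vert w_F\Vert$ satisfies $\Vert v\Vert_\infty\le\kappa$. Note that $A_Fv\in V$, and that there are only $n^{O(1)}$ possible sets $B$.

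\textit{Two applications of the net estimate.} By (F6), $v$ satisfies (\ref{eq_ball}) with $\Lambda=3$ and $\rho=\kappa$. By (\ref{eq_net}) with $\alpha=\frac12$, we may assume that more than $n/2$ coordinates of $v$ have absolute value at least $\kappa/\sqrt n$. Indeed, deleting all smaller coordinates moves $v$ by at most $\kappa$.

Now (F5) gives (\ref{eq_ball}) with $\Lambda=3/\kappa$ for all $x\ge\kappa/\sqrt n$. Choose $c\in(0,1)$ with $600Kc^\delta/\kappa\le\eta$ and apply (\ref{eq_net}) with $\rho=c$ and $\alpha=1-\delta$. In the same way, we may assume that at most $\delta n$ coordinates of $v$ have absolute value below $c/\sqrt n$. This is (b).
\end{proof}

\begin{lemma}\label{lemma_rich}
For every $\gamma\in(0,\frac12]$ there is $m_0$, and then for every $\gamma'>\gamma$ there is $\theta>0$, with the following property. For every fixed $\varepsilon>0$, all but $O\bigl((\gamma')^nN_n\bigr)$ classes contain an instance with a $(\gamma,\theta)$-rich $(m_0,\varepsilon)$-split.
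\end{lemma}
\begin{proof}
Take $K$ and $m_0$ from Lemma~\ref{lemma_random} with $\eta=\gamma$. Choose $\delta\in(0,\frac18)$ such that $\gamma''=2^{H(4\delta)}\gamma<\gamma'$, where $H$ is the binary entropy. Take the corresponding $c$ and put $\theta=c\delta$. Call a class \textit{poor} if it contains no instance with a split as required.

\textit{From classes to matrices.} As in Lemma~\ref{lemma_dict}, every class gives $2^{n-1}(n-1)!$ chambers of $\mathcal A_n^+$ in which $0<w_1<|w_i|$ for all $i>1$. Intersect the arrangement with the affine space $w_1=1$ and apply Lemma~\ref{lemma_inj}. Each of these chambers receives its own independent set $I$, and its closure contains a point $(w,t)\in\bigcap I$. All $|w_i|$ are at least $1$.

If $I$ contains $n-d$ pattern hyperplanes, then it contains at most $d$ mirrors. Every ordering of the pattern hyperplanes gives an $(n-d)\times n$ sign matrix $A$ with $Aw=t\one$. Let $p_d$ be the probability that a random $(n-d)\times n$ sign matrix arises in this way from a poor class. The number of sets $I$ coming from poor classes is at most
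$$
 \sum_{d=0}^n(n^2+1)^d\,\frac{2^{n(n-d)}}{(n-d)!}\,p_d\;\le\;U_n\sum_{d=0}^n\bigl(2n^32^{-n}\bigr)^dp_d .
$$
Fix $d_0$ with $2^{-d_0}\le\gamma$. The terms with $d>d_0$ contribute $O(\gamma^nU_n)$. By Corollary~\ref{cor_total} it remains to prove
\begin{equation}\label{eq_pd}
 p_0\le n^{O(1)}(\gamma'')^n\qquad\text{and}\qquad p_d\le n^{O(1)}(2\gamma)^n\quad(1\le d\le d_0).
\end{equation}

\textit{Most rows are central.} We may restrict attention to matrices with properties (a) and (b) of Lemma~\ref{lemma_random}. Let such a matrix come from a poor class, with point $(w,t)$, and take $B$ from (b). Scale the point so that $\Vert w_F\Vert_1=1$, and define $l$ and $L$ by (\ref{eq_dict}). By Cauchy--Schwarz and (b),
\begin{equation}\label{eq_norm}
 \frac1{\sqrt n}\le\Vert w_F\Vert\le\frac2{c\sqrt n}.
\end{equation}
So $B$ is an $(m_0,\varepsilon)$-split for large $n$.

The point $(l,L)$ is a limit of instances of our class, up to the order of the pieces. Richness is preserved by small perturbations, because central and $\theta$-inner sets are defined by strict inequalities. Hence the split is not rich. This means that $\beta\le\gamma$, or that $\beta\le2\gamma$ and the $\theta$-inner sets form a flat family.

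Each row $\xi$ of $A$ gives the tight pattern $\{i:\xi_iw_i>0\}$. Let $S(\xi)$ be its part in $B$. Its part in $F$ has length
$$
 L-l(S(\xi))=\tfrac12\bigl(1+\xi_F^\top w_F\bigr).
$$
By (a) and (\ref{eq_norm}) we have $\Vert A_Fw_F\Vert\le2K/c$. So $S(\xi)$ is central for all but $K^2/(c\varepsilon)^2=O(1)$ rows. Thus all but $O(1)$ of the vectors $\xi_B$ lie in a subset of $\{\pm1\}^B$ of density $\beta$.

There are $n^{O(1)}$ choices for $B$, this subset and the exceptional rows. So for fixed $b\in(0,1]$, the case $\beta\le b$ has probability at most $n^{O(1)}b^n$. This proves (\ref{eq_pd}) for $d\ge1$, and it settles the case $\beta\le\gamma$ for $d=0$.

\textit{Flatness costs one row.} Let $d=0$, let $\beta\le2\gamma$, and let the $\theta$-inner sets form a flat family. Call a row $\xi$ \textit{extreme} if $S(\xi)$ is not $\theta$-inner. By flatness there is $(u,t')\ne0$ with $u_F=0$ such that $\xi^\top u=t'$ for all rows that are not extreme. The matrix $(A\mid-\one)$ has rank $n$, so its kernel is spanned by $(w,t)$. As $w_F\ne0$, the vector $(u,t')$ is not in the kernel. Therefore some row is extreme.

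For an extreme row, the part of its pattern in $F$, or the complement of that part in $F$, has length at most $\theta=c\delta$. By (b) and (\ref{eq_norm}), all but $\delta n$ pieces of $F$ have length at least $c/n$. So this set has at most $2\delta n$ elements. In other words, $\xi_F$ differs from one of $\pm\operatorname{sign}(w_F)$ in at most $2\delta n$ places.

If exactly one row is extreme, then the kernel of the other $n-1$ rows of $(A\mid-\one)$ is spanned by $(w,t)$ and $(u,t')$. These rows and $B$ thus determine $w_F$ up to a scalar. If two rows are extreme, then on $F$ they differ, up to sign, in at most $4\delta n$ places. In both cases there is a row that, given $B$ and the other rows, is confined to $n^{O(1)}2^{H(4\delta)n}$ vectors. The count from the previous step still applies to the other rows. So this case has probability at most
$$
 n^{O(1)}(2\gamma)^n\,2^{(H(4\delta)-1)n}=n^{O(1)}(\gamma'')^n ,
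$$
which completes the proof of (\ref{eq_pd}).
\end{proof}

\section{Asymptotic results}\label{sec_results}

\begin{theorem}\label{thm_rolls}
Both $N_n(2)/N_n$ and $N_n(3)/N_n$ tend to $\frac12$. Moreover
$$
 \frac{N_n(4)}{N_n}=\Bigl(\frac14+o(1)\Bigr)^n ,
$$
and for every fixed $k\ge5$
$$
 \Bigl(\frac{k}{2^{k+1}}-o(1)\Bigr)^n\le\frac{N_n(k)}{N_n}\le\Bigl(\frac{\max\{k,8\}}{2^{k+1}}+o(1)\Bigr)^n .
$$
The two bases agree for $k\ge8$. The estimates for $k\ge4$ also hold for $N_n(\ge k)$.
\end{theorem}
\begin{proof}
Let $k\ge4$ and $\gamma'>\gamma_k$. Take $m_0$ and $\theta$ from Lemma~\ref{lemma_rich} with $\gamma=\gamma_k$, and then $\varepsilon$ from Lemma~\ref{lemma_robust}. The two lemmas give $N_n(\ge k)=O((\gamma')^nN_n)$. This proves all upper bounds. Since $N_n(1)=1$, the first claim now follows from Corollary~\ref{cor_total}.

Adding a piece of length $L$ is injective on classes and raises $z_D$ by one. So Corollary~\ref{cor_total} gives $N_n(\ge4)\ge N_{n-1}(\ge3)=\Omega(4^{-n}N_n)$.

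For $k\ge5$ apply Lemma~\ref{lemma_extend} to $k$ pieces whose length equals the roll length. Here $|T|=\rho=m=k$, so $N_n(\ge k)=\Omega\bigl((k/2^{k+1})^nN_n\bigr)$.

In each case the base of the lower bound exceeds $\gamma_{k+1}$. Hence $N_n(\ge k+1)$ is negligible, and the lower bounds hold for $N_n(k)$.
\end{proof}

\begin{theorem}\label{thm_gap}
The number $R_n$ of proper non-IRUP classes with demand $n$ satisfies
$$
 \Omega\bigl(2^{-10n}\bigr)\le\frac{R_n}{N_n}\le\Bigl(\frac14+o(1)\Bigr)^n .
$$
In particular $R_n=2^{n^2-2n\log_2n+O(n)}$. For every fixed $g\ge1$, the proportion of classes with $\Delta_p\ge g$ is $2^{-\Theta(n)}$.
\end{theorem}
\begin{proof}
The upper bounds follow from (\ref{eq_three}) and Theorem~\ref{thm_rolls}.

By \cite{KRSK}, the instance with $L=81$ and $l=(4,6,6,9,16,29,32,37,40,62)$ has $\Delta_p=1$. Replace $62$ by $61.5$. The class does not change, and the longest piece now lies in no tight pattern. Writing $6'$ for the second piece of length $6$, the tight patterns are
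$$
\begin{array}{llll}
 \{40,37,4\},&\{40,32,9\},&\{40,29,6,6'\},&\{40,16,9,6,6',4\},\\
 \{37,32,6,6'\},&\{37,29,9,6\},&\{37,29,9,6'\},&\{32,29,16,4\}.
\end{array}
$$
They are linearly independent. To see this, take a vanishing combination with coefficients $c_1,\dots,c_8$, numbered row by row. The pieces $16,4,6,6',37$ give $c_8=-c_4$, $c_1=0$, $c_7=c_6$ and $c_5=-2c_6$. The pieces $32$ and $29$ give $c_2=c_4+2c_6$ and $c_3=c_4-2c_6$. The pieces $40$ and $9$ then give $c_4=c_6=0$.

So Lemma~\ref{lemma_extend} applies with $m=10$ and $|T|=\rho=8$. Its base is $8\cdot2^{-13}=2^{-10}$.

For general $g$, there is an instance with $\Delta_p\ge g$ by \cite{OAI} or \cite[Theorem~1]{Rip}. Increase its roll length slightly, so that the class is unchanged and no pattern is tight. Then add one piece as long as the new roll. Both $z_D$ and $z_C^p$ grow by one, and the new piece is the only tight pattern. Now apply Lemma~\ref{lemma_extend}.
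\end{proof}

Finally, the bound $1$ in (\ref{eq_three}) is nearly attained by half of all classes.

\begin{cor}
For every fixed $\zeta\in(0,\frac12)$, the proportion of classes with $\Delta_p<\zeta$ and the proportion with $1-\zeta<\Delta_p<1$ both tend to $\frac12$.
\end{cor}
\begin{proof}
Apply Lemma~\ref{lemma_rich} with $\gamma=\frac12$, $\gamma'=\frac34$ and a small $\varepsilon$. Almost every class contains an instance with a split for which $\beta>\frac12$. For each $i\in B$ there are then two central sets that differ only in $i$, so $l_i<2\varepsilon$. Hence all pieces are shorter than $2\varepsilon$, their total length is $W=1+O(m_0\varepsilon)$, and $L=\frac12+O(m_0\varepsilon)$.

Lay the pieces around a circle of length $W$. Those that start in a random arc of length $L-2\varepsilon$ form a feasible pattern, which contains each piece with probability $(L-2\varepsilon)/W$. Thus $W/L\le z_C^p\le W/(L-2\varepsilon)$, and $|z_C^p-2|<\zeta$ for small $\varepsilon$. Theorem~\ref{thm_rolls} and (\ref{eq_three}) finish the proof.
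\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have shown that the near balance between two and three rolls, visible in the enumeration of \cite{KRSK} for $n=8$, holds in the limit. The proper IRUP, which holds for all classes only up to $n=9$, holds for all but an exponentially small proportion of them as $n$ grows. This cannot be improved to a superexponentially small proportion, even if the threshold $1$ for the gap is replaced by a larger constant. In particular, a list of all proper non-IRUP classes is shorter than the list of all classes by a factor of only $O(2^{10n})$.

Two questions remain open. We have not determined the base in Theorem~\ref{thm_rolls} for $k=5,6,7$, where our bounds differ by the factor $8/k$. We also do not know whether $(R_n/N_n)^{1/n}$ converges, only that its limit points lie between $2^{-10}$ and $\frac14$. By Lemma~\ref{lemma_extend}, the lower end could be raised by a small proper non-IRUP instance with many tight patterns, all avoiding one piece.

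\end{document}
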